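# Sharp Regret Bounds for Expected Improvement on Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study expected improvement for function networks (EI-FN), the grey-box method that models each unknown node by its own Gaussian process and observes all intermediate outputs without noise. The method is known to be consistent, but its convergence rate has been open. For a $d$-dimensional domain and nodes in a Matérn RKHS of non-integer smoothness $\nu>1$, we prove a polynomial simple regret bound on every acyclic network. On chains of unknown layers with $\nu>2$, we show that the worst-case regret after $T$ queries is $\widetilde\Theta\big(T^{-\frac{\nu}{d}\cdot\frac{2}{w+2}}\big)$, where $w$ is the size of the widest hidden layer. For least-squares calibration with $q$ outputs, it is $\Theta\big(T^{-\frac{\nu}{d}\cdot\frac{2}{q+1}}\big)$. Since the rate $T^{-\nu/d}$ is achievable in both problems, EI-FN can be polynomially slower than methods that discard the intermediate outputs. We also show that adding a small margin to the incumbent restores the rate $\widetilde O(T^{-\nu/d})$ on every network.

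## 1 Introduction

Expected improvement (EI) is a standard rule for optimizing an expensive function (Jones et al., 1998). It fits a Gaussian process (GP) to the data and queries the point whose value is expected to exceed the best observation by the most.

Many expensive objectives are computed in stages, and a query reveals the output of every stage. Examples include multi-step manufacturing and the calibration of a simulator against a vector of measurements. Astudillo and Frazier (2019; 2021) extended EI to such problems by giving each unknown stage its own GP and taking the expectation under the resulting non-Gaussian posterior. They reported large empirical gains over black-box EI.

In this paper, we ask how fast this method converges when each unknown stage has bounded norm in a reproducing kernel Hilbert space (RKHS). The answer depends on the width of the network. For a posterior sample at an unexplored point to beat the incumbent, an entire hidden layer may have to land in a small ball. This event has polynomially small probability, so the algorithm can spend most of its budget refining a region that contains no improvement.

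### 1.1 Related Work

For a single function in a Matérn RKHS, Bull (2011) showed that the minimax simple regret is of order $T^{-\nu/d}$, and that EI with a fixed prior attains $\widetilde O(T^{-\min\{\nu,1\}/d})$. Vazquez and Petit recently improved the latter bound to the optimal $O(T^{-\nu/d})$, as reported by H. Wang et al. (2026). The cumulative regret of EI is studied by J. Wang et al. (2026). In all of these results, the posterior of the objective is Gaussian.

For composite objectives and general networks, Astudillo and Frazier (2019; 2021) proved asymptotic consistency without a rate. Uhrenholt and Jensen (2019) developed an EI rule for least-squares objectives, and Kusakawa et al. (2022) proposed one for cascades. To our knowledge, no regret bound is known for these rules.

Regret guarantees for networks are available for confidence bound methods (Kusakawa et al., 2022; Sussex et al., 2023; Li and Scarlett, 2024). Li and Scarlett also proved that, for a sufficiently large norm bound, every algorithm has worst-case simple regret $\Omega(T^{-\nu/d})$ on chains.

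Our proofs use several existing ideas. From Bull (2011), we take the strategy of finding one round in which the largest EI value is small, and the use of bump functions in lower bounds. From Li and Scarlett (2024), we take the measurement of uncertainty at the true intermediate inputs, and hard networks that relay a signal along one coordinate. Our count of uncertain queries is a version of an argument from greedy approximation (DeVore et al., 2013; Wenzel et al., 2023). Sampling in a favorable half-space appears in the analysis of linear Thompson sampling (Abeille and Lazaric, 2017).

### 1.2 Contributions

Our results are as follows:

- We bound the simple regret of EI-FN on every acyclic network. The graph enters the exponent only through a width parameter $w$, which does not grow with the depth of a chain.
- We prove that this exponent is exact for every chain of unknown layers when $\nu>2$. For calibration under the Euclidean and squared Euclidean losses, we determine the rate up to constants. These lower bounds hold for every norm bound, every initial design of fixed size, and every tie-breaking rule.
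- We show that a margin removes the dependence of the exponent on $w$.

Table 1 collects the bounds. The parameter $\alpha\in[1,2]$ is the smoothness of the output node, and equals $\min\{\nu,2\}$ when that node is unknown.

| Setting | Upper bound | Lower bound |
|---|---|---|
| EI-FN, any network | $O\big(T^{-\frac\nu d\cdot\frac{\alpha}{w+\alpha}}\big)$ | |
| EI-FN, chains, $\nu>2$ | $O\big(T^{-\frac\nu d\cdot\frac{2}{w+2}}\big)$ | $\widetilde\Omega\big(T^{-\frac\nu d\cdot\frac{2}{w+2}}\big)$ |
| EI-FN, loss $\lVert\cdot\rVert^p$ on $q$ outputs, $p\in\{1,2\}$ | $O\big(T^{-\frac\nu d\cdot\frac{p}{q+1}}\big)$ | $\Omega\big(T^{-\frac\nu d\cdot\frac{p}{q+1}}\big)$ |
| EI-FN with a margin, any network | $\widetilde O(T^{-\nu/d})$ | $\Omega(T^{-\nu/d})$ on chains (Li and Scarlett, 2024) |

*Table 1: Worst-case simple regret.*

Throughout, the kernels are fixed, and the acquisition function is evaluated and maximized exactly.

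## 2 Problem Setup

The domain is $\mathcal X=[0,1]^d$. A network has nodes $1,\dots,m$. Node $v$ has parents $\mathrm{pa}(v)\subseteq\{1,\dots,v-1\}$, reads a subset $I_v$ of the coordinates of $x$, and applies a map $f^{(v)}:\mathbb R^{d_v}\to\mathbb R^{q_v}$. Its input and output are

$$
z^{(v)}(x)=\big(x_{I_v},(y^{(u)}(x))_{u\in\mathrm{pa}(v)}\big),\qquad y^{(v)}(x)=f^{(v)}\big(z^{(v)}(x)\big).
$$

Every node $v<m$ has a child, $q_m=1$, and the objective is $g=y^{(m)}$. The graph is given, and each node is either *known* or *unknown*.

A query $x_t$ reveals all outputs $y^{(v)}(x_t)$. The incumbent and the **simple regret** are

$$
g_t^*=\max_{i\le t}g(x_i),\qquad r_T^*=\max_{x\in\mathcal X}g(x)-g_T^*.
$$

### 2.1 Function Classes

Each unknown node has a Matérn kernel $k_v$ on $\mathbb R^{d_v}$, with arbitrary fixed variance and length-scale. The kernels share a non-integer smoothness $\nu>1$, such as $3/2$ or $5/2$. We assume that $\|f^{(v)}\|_{k_v}\le B$, where the squared norm of a vector-valued map is the sum of the squared RKHS norms of its coordinates.

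For $\beta\ge1$, let $\ell=\lceil\beta\rceil-1$. We write $\mathcal C^\beta$ for the Lipschitz maps whose derivatives of orders $1,\dots,\ell$ are bounded and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder. Thus $\mathcal C^1$ consists of the Lipschitz maps, and maps in $\mathcal C^2$ also have Lipschitz gradients. These classes shrink as $\beta$ grows, and each is closed under composition.

Known nodes $v<m$ are assumed to lie in $\mathcal C^\nu$. A known output node is assumed to lie in $\mathcal C^\alpha$ for some $\alpha\in[1,\min\{\nu,2\}]$. If the output node is unknown, we set $\alpha=\min\{\nu,2\}$.

### 2.2 Posterior Model

The coordinates of the unknown nodes receive independent zero-mean GP priors. Let $\mu_t^{(v)}$ and $\sigma_t^{(v)}$ be the posterior mean and standard deviation after $t$ queries. For a known node, set $\mu_t^{(v)}=f^{(v)}$ and $\sigma_t^{(v)}=0$. The following standard bound is obtained by applying Corollary 3.11 of Kanagawa et al. (2018) to each coordinate.

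**Lemma 1.** *For all $v$, $t$ and $z$, we have $\|f^{(v)}(z)-\mu_t^{(v)}(z)\|\le B\sigma_t^{(v)}(z)$.*

A posterior sample of $g(x)$ is generated node by node (Astudillo and Frazier, 2021). With independent $Z_v\sim N(0,I_{q_v})$, let

$$
\hat z^{(v)}=\big(x_{I_v},(\hat y^{(u)})_{u\in\mathrm{pa}(v)}\big),\qquad
\hat y^{(v)}=\mu_t^{(v)}(\hat z^{(v)})+\sigma_t^{(v)}(\hat z^{(v)})Z_v,
$$

and put $\hat g_t(x)=\hat y^{(m)}$.

### 2.3 Network Structures

Call a set $U$ of unknown nodes other than $m$ *exposed* if each $v\in U$ has a directed path to $m$ that meets $U$ only at $v$. The same condition characterizes minimal intervention sets in causal bandits (Lee and Bareinboim, 2018). The **width** of the network is

$$
w=\max_{U\text{ exposed}}\ \sum_{v\in U}q_v .
$$

Three structures are of particular interest:

- **Black box:** There is a single unknown node, and $w=0$.
- **Chain:** There are $m\ge2$ unknown nodes and $g=f^{(m)}\circ\cdots\circ f^{(1)}$. Here $w=\max_{v<m}q_v$. This includes fully connected feed-forward networks with one kernel per layer.
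- **Calibration:** An unknown residual $f:\mathbb R^d\to\mathbb R^q$ feeds a known loss, and $g=-\|f\|^p$ with $p\in\{1,2\}$. Here $w=q$.

The squared loss is not globally Lipschitz, but it is still covered. Indeed, $\|f(x)\|\le K$ for some constant $K$. Replacing the loss by its Huber version with threshold $K$ changes neither $g$ nor the acquisition function below.

## 3 EI-FN and Its Regret Bounds

For a margin $\xi\ge0$, define

$$
\mathrm{EI}_t(x)=\mathbb E\big[(\hat g_t(x)-g_t^*-\xi)_+\big],
$$

where the expectation is over $Z_1,\dots,Z_m$. EI-FN is Algorithm 1 with $\xi=0$.

> **Algorithm 1** (EI-FN with margin $\xi$)
>
> 1. Query an initial design $x_1,\dots,x_{n_0}$, where $n_0\ge1$.
> 2. For $t=n_0,\dots,T-1$, query $x_{t+1}\in\arg\max_{x\in\mathcal X}\mathrm{EI}_t(x)$ and update every node.
> 3. Return the best queried point.

The initial design is chosen before any observation and may be random. Ties may be broken using the history and internal randomness. Our upper bounds hold for every run.

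The constants $c,C>0$ may change between occurrences. They may depend on the graph, dimensions, kernels, known nodes, $B$ and $n_0$, but not on $T$, the history, or the unknown functions. The same applies to constants in asymptotic notation, where a tilde hides powers of $\log T$.

### 3.1 EI-FN for General Networks

For a black box, $\hat g_t(x)\ge g(x)$ holds with constant probability. The next lemma is the replacement for this fact in a network.

**Lemma 2.** *For every history, every $x\in\mathcal X$ and every $\rho\in(0,1]$,*

$$
\mathbb P\big(\hat g_t(x)\ge g(x)-C\rho^\alpha\big)\ge c\rho^w .
$$

Appendix C contains the proof. Forcing every sampled node to lie within $\rho$ of its true value would give the total number of hidden coordinates in the exponent. We obtain $w$ because an uncertain node can correct upstream errors that are smaller than its own standard deviation. At each scale, only an exposed set of nodes then has to be controlled.

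**Theorem 1 (EI-FN for general networks).** *For every network satisfying the assumptions of Section 2, EI-FN has*

$$
r_T^*\le C\,T^{-\frac\nu d\cdot\frac{\alpha}{w+\alpha}}.
$$

We prove this in Appendix D.1. The dimension in the exponent is $d$ even when some nodes have more than $d$ inputs. The black-box case recovers the rate of Vazquez and Petit.

### 3.2 EI-FN for Calibration

The squared loss has a small gradient near its minimum, which allows a slightly better bound than Theorem 1.

**Theorem 2 (EI-FN for calibration).** *For calibration with $q\ge1$ outputs and $p\in\{1,2\}$, EI-FN has*

$$
r_T^*\le C\,T^{-\frac\nu d\cdot\frac{p}{q+1}}.
$$

The proof appears in Appendix D.2.

## 4 A Margin-Based Method

Adding a margin to the incumbent is a familiar way to encourage exploration (Lizotte, 2008). On a network, it changes the exponent. At a point that is well explored and no better than the incumbent, a suitable margin makes EI smaller than every power of $1/T$. The polynomial probability in Lemma 2 is then enough to draw the algorithm elsewhere.

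**Theorem 3 (EI-FN with a margin).** *Let $\xi=T^{-\nu/d}(\log T)^m$. For every network satisfying the assumptions of Section 2 and every $T\ge C$, Algorithm 1 has*

$$
r_T^*\le 2\,T^{-\nu/d}(\log T)^m .
$$

See Appendix D.3 for the proof. This choice of $\xi$ does not require knowledge of $B$.

**Remark 1.** If $\nu\ge2$ is an integer, the same proofs give Theorems 1–3 with any non-integer $\nu'\in(1,\nu)$ in place of $\nu$.

## 5 Lower Bounds for EI-FN

We now show that the loss in the exponent is a property of the algorithm. In both theorems, the initial design and tie-breaking rule are arbitrary, and the expectation is over their randomness. As usual for worst-case bounds, the hard function may depend on $T$.

**Theorem 4 (Lower bound for calibration).** *Fix $B>0$, $n_0\ge1$, $q\ge1$ and $p\in\{1,2\}$. For every sufficiently large $T$, there is a residual $f$ of norm at most $B$ on which EI-FN has*

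$$
\mathbb E[r_T^*]\ge c\,T^{-\frac\nu d\cdot\frac{p}{q+1}}.
$$

The construction, in Appendix E.1, has a plateau on which $\|f\|=\rho$, and a zero of $f$ hidden elsewhere. For $T$ rounds, some point of the plateau has EI at least of order $\rho^{p-1}T^{-\nu/d}$. In the region hiding the zero, an improving sample must fall in a $q$-dimensional ball of radius $\rho$, so EI is $O(\rho^{p+q})$. The algorithm therefore ignores that region when $\rho^{q+1}\ll T^{-\nu/d}$.

**Theorem 5 (Lower bound for chains).** *Let $\nu>2$, and fix $B>0$, $n_0\ge1$, and any chain architecture of width $w$. For every sufficiently large $T$, there are layers of norm at most $B$ on which EI-FN has*

$$
\mathbb E[r_T^*]\ge c\,T^{-\frac\nu d\cdot\frac{2}{w+2}}(\log T)^{-C}.
$$

This case is harder because uncertainty in the later layers also encourages exploration. In Appendix E.2, we use Theorem 1 to force the algorithm to learn the second-order behavior of those layers near a local maximum. From then on, its own posterior confines almost all nearby improvement to a small ball.

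## 6 Comparison of Bounds

For chains with $\nu>2$, Theorems 1 and 5 agree up to logarithmic factors. The objective of a chain lies in $\mathcal C^\nu$. Maximizing a piecewise polynomial interpolant on a grid therefore gives regret $O(T^{-\nu/d})$ without any intermediate observations. Hence EI-FN is polynomially suboptimal on every such architecture. For example, with $d=1$, $\nu=5/2$ and two scalar layers, its exponent is $5/3$, whereas the optimal exponent is $5/2$.

For calibration, Theorems 2 and 4 agree up to constants. When $p=2$, the function $-\|f\|^2$ has RKHS norm $O(B^2)$, because the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ is an algebra. Black-box EI thus attains $O(T^{-\nu/d})$ on this class. For every $q\ge2$, modeling the outputs separately makes the worst-case rate of EI strictly worse.

Theorem 3 closes both gaps up to logarithmic factors. These comparisons concern the worst case over an RKHS ball, so they are compatible with good performance on typical problems.

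## 7 Conclusion

We have given convergence rates for EI-FN on all acyclic networks, found the exact exponent for calibration and for chains with $\nu>2$, and shown that a small margin restores the rate $\widetilde O(T^{-\nu/d})$. We have not determined whether Theorem 1 is tight for chains with $1<\nu<2$, nor the exact exponent for each individual graph.

## References

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

R. Astudillo and P. Frazier. Bayesian optimization of composite functions. *ICML*, 2019.

R. Astudillo and P. Frazier. Bayesian optimization of function networks. *NeurIPS*, 2021.

A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.

D. Jones, M. Schonlau, and W. Welch. Efficient global optimization of expensive black-box functions. *Journal of Global Optimization*, 1998.

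M. Kanagawa, P. Hennig, D. Sejdinovic, and B. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

S. Kusakawa et al. Bayesian optimization for cascade-type multistage processes. *Neural Computation*, 2022.

S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? *NeurIPS*, 2018.

Z. Li and J. Scarlett. Regret bounds for noise-free cascaded kernelized bandits. *TMLR*, 2024.

D. Lizotte. *Practical Bayesian Optimization*. PhD thesis, University of Alberta, 2008.

S. Sussex, A. Makarova, and A. Krause. Model-based causal Bayesian optimization. *ICLR*, 2023.

A. Uhrenholt and B. Jensen. Efficient Bayesian optimization for target vector estimation. *AISTATS*, 2019.

H. Wang, Y. Zheng, S. Wang, and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

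J. Wang, H. Wang, N.-Y. Chiang, J. Mueller, T. Hartland, and C. Petra. On the cumulative regret of efficient global optimization. arXiv:2603.25311, 2026.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.

T. Wenzel, G. Santin, and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constructive Approximation*, 2023.

# Appendix

## A Kernel and Gaussian Preliminaries

### A.1 The Matérn Kernel

A Matérn kernel $k$ on $\mathbb R^n$ has spectral density $\hat k(\omega)\asymp(1+\|\omega\|^2)^{-\nu-n/2}$. Its RKHS is $H^{\nu+n/2}(\mathbb R^n)$ with an equivalent norm (Wendland, 2004, Chapter 10). We use four consequences.

**(K1)** *The feature map $\Phi(z)=k(z,\cdot)$ is bounded and lies in $\mathcal C^\nu$ as a Hilbert-valued map.*

To see this, identify $\Phi(z)$ with $e^{i\langle\omega,z\rangle}\in L^2(\hat k)$, and let $\ell=\lfloor\nu\rfloor$. The derivatives up to order $\ell$ are bounded because $\int\|\omega\|^{2\ell}\hat k(\omega)\,d\omega<\infty$. Since $0<\nu-\ell<1$, the Hölder condition follows from

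$$
\int\|\omega\|^{2\ell}\min\{4,\delta^2\|\omega\|^2\}\,\hat k(\omega)\,d\omega\le C\delta^{2(\nu-\ell)}.
$$

By the reproducing property, all unknown nodes lie in $\mathcal C^\nu$, with uniform bounds.

**(K2)** *The function $\sigma_t$ is bounded and Lipschitz uniformly in the history, is non-increasing in $t$, and vanishes at observed inputs.*

This follows from $\sigma_t(z)=\|(I-\Pi_t)\Phi(z)\|$, where $\Pi_t$ is the orthogonal projection onto the span of the observed features. We let $L\ge1$ be a common Lipschitz constant for all $f^{(v)}$ and $\sigma_t^{(v)}$.

**(K3)** *Fix a smooth function $\chi$ supported in the open unit ball, with $\chi(0)=1$. For $0<\delta\le1$, we have $\|\chi((\cdot-a)/\delta)\|_k\le C\delta^{-\nu}$.*

This is the usual scaling of the Sobolev norm (Bull, 2011).

**(K4)** *Suppose node 1 is unknown and has input $x$. There is a constant $c_0>0$ with the following property. If $t\le T$ and a box $P\subseteq\mathcal X$ of volume at least $1/4$ contains one of $x_1,\dots,x_t$, then some $x\in P$ satisfies*

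$$
\sigma_t^{(1)}(x)=\epsilon_T:=c_0T^{-\nu/d}.
$$

By a volume comparison, some point of $P$ is at distance at least $cT^{-1/d}$ from every query. A bump of this radius around that point has posterior mean zero. Lemma 1 applied to the bump, together with (K3), gives $\sigma_t^{(1)}\ge\epsilon_T$ at its center. Equality then holds somewhere on the segment joining the center to a query in $P$.

### A.2 Posterior Samples

Write $\hat\sigma_v=\sigma_t^{(v)}(\hat z^{(v)})$. By Lemma 1,

$$
\hat y^{(v)}=f^{(v)}(\hat z^{(v)})+\hat\sigma_vW_v,\qquad W_v=b_v+Z_v,\qquad\|b_v\|\le B, \tag{1}
$$

where $b_v$ is determined by $Z_1,\dots,Z_{v-1}$. We take $b_v=0$ when $\hat\sigma_v=0$.

Let $W\sim N(b,I_q)$ with $\|b\|\le B$. Uniformly in $b$, its density is bounded below on each bounded set, and is at most $C\|y\|^{-q}$ at $y$. Consequently, for every $\sigma\ge0$ and $0<\delta\le\|a\|/2$,

$$
\mathbb P(\|a+\sigma W\|\le\delta)\le C(\delta/\|a\|)^q. \tag{2}
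$$

Indeed, the event is empty if $\sigma=0$. Otherwise, it places $W$ in a ball of radius $\delta/\sigma$ on which $\|y\|\ge\|a\|/(2\sigma)$.

Finally, let $R_v=1+\max_{u\le v}\|Z_u\|$ and $R=R_m$. Gaussian tails give, for $a\ge0$,

$$
\mathbb E\big[R^m\mathbf 1\{R>a\}\big]\le Ce^{-ca^2}. \tag{3}
$$

## B Uncertainty at the True Inputs

Define $S_t(x)=\sum_{v=1}^m\sigma_t^{(v)}(z^{(v)}(x))$. This quantity is non-increasing in $t$.

**Lemma 3.** *For every $x\in\mathbb R^d$, every node $v$, and every realization of the sample,*

$$
\|\hat y^{(v)}-y^{(v)}(x)\|\le CR_v^{\,v}S_t(x).
$$

*In particular, there is a constant $C_0$ such that*

$$
\big|\mathrm{EI}_t(x)-(g(x)-g_t^*-\xi)_+\big|\le C_0S_t(x). \tag{4}
$$

*Proof.* Let $D_v=\sum_{u\le v}\|\hat y^{(u)}-y^{(u)}(x)\|$, with $D_0=0$. The sampled and true inputs of node $v$ differ by at most $D_{v-1}$. Hence $\hat\sigma_v\le S_t(x)+LD_{v-1}$, and (1) gives

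$$
D_v\le(1+L)D_{v-1}+(B+R_v)\big(S_t(x)+LD_{v-1}\big)\le CR_v\big(S_t(x)+D_{v-1}\big).
$$

Induction proves the first claim. Taking expectations proves (4). ∎

**Lemma 4.** *For every query sequence, every $\epsilon>0$ and every $j\in\{1,2,3,4\}$,*

$$
\#\{t:S_t(x_{t+j})>\epsilon\}\le C\epsilon^{-d/\nu}.
$$

*Proof.* For each counted $t$, some unknown node contributes more than $\epsilon/m$ to $S_t(x_{t+j})$. It suffices to bound the number $n$ of such times for one node $v$ and one residue class of $t$ modulo $j$. Assume $n\ge1$.

Let $\Psi=\Phi_v\circ z^{(v)}$, where $\Phi_v$ is the feature map of $k_v$. This map is bounded and lies in $\mathcal C^\nu$. List the $n$ vectors $\Psi(x_{t+j})$ in time order. The earlier vectors in the list come from queries with index at most $t$. Each vector is therefore at distance more than $\epsilon/m$ from the span of its predecessors, and their Gram matrix $G$ satisfies

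$$
\det G\ge(\epsilon/m)^{2n}.
$$

Next, split $\mathcal X$ into $N^d$ equal cubes and expand $\Psi$ at their centers. The Taylor coefficients span a space of dimension at most $CN^d$, which approximates $\Psi(\mathcal X)$ within $CN^{-\nu}$. Thus, for every $i\ge0$, some space of dimension at most $i$ approximates $\Psi(\mathcal X)$ within $C(i+1)^{-\nu/d}$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G$. The Eckart–Young theorem gives

$$
\sum_{l>i}\lambda_l\le Cn(i+1)^{-2\nu/d}.
$$

Taking $i=\lfloor l/2\rfloor$ yields $\lambda_l\le Cn\,l^{-1-2\nu/d}$. Since $n!\ge(n/e)^n$, we obtain

$$
(\epsilon/m)^2\le(\det G)^{1/n}\le Cn(n!)^{-(1+2\nu/d)/n}\le Cn^{-2\nu/d}.
$$

Rearranging completes the proof. ∎

## C Probability of a Good Sample (Proof of Lemma 2)

Fix the history and $x$. Abbreviate $y^{(v)}=y^{(v)}(x)$ and $z^{(v)}=z^{(v)}(x)$, and let $s_v=\sigma_t^{(v)}(z^{(v)})$. Define tolerances backwards by

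$$
\tau_m=\rho,\qquad\tau_v=\min_{u:\,v\in\mathrm{pa}(u)}\max\{\tau_u,s_u\}\quad(v<m).
$$

All tolerances are at least $\rho$. Call $v$ a *reset node* if $s_v>\tau_v$, and a *relay node* otherwise.

**A perturbed network.** For $\eta=(\eta_1,\dots,\eta_m)$, modify the network at $x$ as follows. A reset node outputs $y^{(v)}+\eta_v$, regardless of its input. A relay node applies $f^{(v)}$ to its input and adds $\eta_v$. Let $\Gamma(\eta)$ be the final output. Then $\Gamma(0)=g(x)$, and $\Gamma\in\mathcal C^\alpha$ with uniform bounds. Moreover, $\hat g_t(x)=\Gamma(\hat\eta)$, where

$$
\hat\eta_v=\begin{cases}\hat y^{(v)}-y^{(v)}&\text{at reset nodes},\\ \hat\sigma_vW_v&\text{at relay nodes}.\end{cases}
$$

Set $a_v=\nabla_{\eta_v}\Gamma(0)$ if $\alpha>1$, and $a_v=0$ if $\alpha=1$. With $\kappa_v=(4mL)^{v-m}$, define the events

$$
E_v=\big\{\|\hat\eta_v\|\le\kappa_v\tau_v/2,\ \ \langle a_v,\hat\eta_v\rangle\ge0\big\}.
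$$

If $m$ is a reset node, use $E_m=\{\hat\eta_m\ge0\}$ instead.

**The value on these events.** Suppose that all $E_v$ occur. If $m$ is a reset node, then $\hat g_t(x)\ge g(x)$.

Otherwise, $\Gamma$ depends on $\eta_v$ only if $v=m$, or if $v$ has a path to $m$ whose later nodes are all relay nodes. The definition of the tolerances gives $\tau_v=\rho$ for each such $v$. Taylor's theorem, or the Lipschitz property when $\alpha=1$, now gives

$$
\hat g_t(x)\ge g(x)+\sum_v\langle a_v,\hat\eta_v\rangle-C\rho^\alpha\ge g(x)-C\rho^\alpha.
$$

**The probability of each event.** We show by induction that $E_1,\dots,E_v$ imply $\|\hat y^{(v)}-y^{(v)}\|\le\kappa_v\tau_v$ for $v<m$. Condition on $Z_1,\dots,Z_{v-1}$, and suppose that the earlier events hold. Then

$$
\|\hat z^{(v)}-z^{(v)}\|\le\sum_{u\in\mathrm{pa}(v)}\kappa_u\tau_u\le\frac{\kappa_v}{4L}\max\{\tau_v,s_v\}.
$$

Both $\|f^{(v)}(\hat z^{(v)})-y^{(v)}\|$ and $|\hat\sigma_v-s_v|$ are therefore at most $\frac{\kappa_v}4\max\{\tau_v,s_v\}$. There are two cases:

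- At a relay node, $\hat\sigma_v\le5\tau_v/4$. The event $E_v$ holds whenever $\|W_v\|\le2\kappa_v/5$ and $\langle a_v,W_v\rangle\ge0$, which has conditional probability at least $c$. On $E_v$, the output error is at most $3\kappa_v\tau_v/4$.
- At a reset node, $\hat\sigma_v\in[3s_v/4,5s_v/4]$, and $\hat\eta_v$ is Gaussian with mean of norm at most $Cs_v$. Its density is at least $cs_v^{-q_v}$ on the ball of radius $s_v$ about zero. Hence $E_v$ has conditional probability at least $c(\tau_v/s_v)^{q_v}$ if $v<m$, and at least $c$ if $v=m$. For $v<m$, the required error bound is part of $E_v$.

It follows that

$$
\mathbb P(E_1\cap\dots\cap E_m)\ge c\prod_{v<m,\ v\text{ reset}}(\tau_v/s_v)^{q_v}. \tag{5}
$$

**Summing over scales.** For $\lambda>0$, let $U_\lambda=\{v<m:\tau_v<\lambda<s_v\}$. We claim that this set is exposed. Its members are unknown, since $s_v>0$. Any node $v<m$ with $\tau_v<\lambda$ has a child $u$ with $\max\{\tau_u,s_u\}<\lambda$. This child lies outside $U_\lambda$ and again has $\tau_u<\lambda$. Repeating the step gives the required path to $m$.

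Let $\bar\sigma\ge1$ be a constant bounding all $s_v$. Then

$$
\sum_{v<m,\ v\text{ reset}}q_v\log\frac{s_v}{\tau_v}
=\int_\rho^{\bar\sigma}\sum_{v\in U_\lambda}q_v\,\frac{d\lambda}\lambda
\le w\log\frac{\bar\sigma}\rho.
$$

The right side of (5) is thus at least $c\rho^w$. ∎

## D Analysis of Algorithm 1

The three proofs below share two steps.

**Large regret forces large EI.** Suppose $\Delta=r_t^*-\xi>0$. Since $g$ is Lipschitz, $\Delta\le C$. Apply Lemma 2 at a maximizer of $g$ with $\rho=c\Delta^{1/\alpha}$. For small enough $c$, the sample exceeds $g_t^*+\xi+\Delta/2$ with probability at least a constant times $\Delta^{w/\alpha}$. Therefore

$$
\max_x\mathrm{EI}_t(x)\ge c\,(r_t^*-\xi)_+^{1+w/\alpha}. \tag{6}
$$

**Most rounds are followed by little improvement.** Let $\epsilon=C_1T^{-\nu/d}$. Call $t\in\{n_0,\dots,T-4\}$ *quiet* if $S_t(x_{t+j})\le\epsilon$ for $j=1,2,3,4$. By Lemma 4, a large enough $C_1$ leaves at most $T/4$ of these rounds non-quiet. We may assume $T\ge4(n_0+4)$, so at least $T/2$ rounds are quiet.

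For a quiet $t$ and $j\le4$,

$$
\begin{aligned}
g(x_{t+j})-g_t^*-\xi&\le\mathrm{EI}_t(x_{t+j})+C_0\epsilon\\
&\le\mathrm{EI}_t(x_{t+1})+C_0\epsilon\\
&\le g_{t+1}^*-g_t^*+2C_0\epsilon,
\end{aligned}
$$

where:

- the first line uses (4);
- the second line uses the choice of $x_{t+1}$;
- the third line uses (4) and $(g(x_{t+1})-g_t^*)_+=g_{t+1}^*-g_t^*$.

Consequently,

$$
g_{t+4}^*-g_{t+1}^*\le\xi+2C_0\epsilon. \tag{7}
$$

### D.1 Proof of Theorem 1 (General Networks)

Let $\xi=0$ and take a quiet $t$. By (4), (7) and $S_{t+1}\le S_t$,

$$
\max_x\mathrm{EI}_{t+1}(x)=\mathrm{EI}_{t+1}(x_{t+2})\le3C_0\epsilon. \tag{8}
$$

Combining this with (6) gives $r_T^*\le r_{t+1}^*\le C\epsilon^{\alpha/(w+\alpha)}$. ∎

### D.2 Proof of Theorem 2 (Calibration)

The case $p=1$ is Theorem 1 with $\alpha=1$ and $w=q$.

For $p=2$, let $\rho_t=\min_{i\le t}\|f(x_i)\|\le C$. The map $u\mapsto(\rho_t^2-\|u\|^2)_+$ is $2\rho_t$-Lipschitz. Thus (4), (7) and (8) hold with $C\rho_t$ in place of $C_0$.

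If $\rho_{t+1}\le\rho_t/2$ at every quiet round, then $r_T^*\le\rho_T^2\le C2^{-T}$, which suffices. Otherwise, take a quiet $t$ with $\rho:=\rho_{t+1}>\rho_t/2$. Then

$$
\max_x\mathrm{EI}_{t+1}(x)\le C\rho\epsilon.
$$

Let $x^*$ maximize $g$, and write $u^*=f(x^*)$ and $\sigma=\sigma^{(1)}_{t+1}(x^*)$. The sampled residual at $x^*$ is $u^*+\sigma W_1$. We distinguish two cases:

- Suppose $\sigma\le\|u^*\|$. The sample has norm at most $\|u^*\|$ with probability at least $c$. This is immediate if $\sigma=0$, and otherwise holds whenever $W_1$ is within distance one of $-u^*/\|u^*\|$. Thus $cr_{t+1}^*\le C\rho\epsilon\le C\epsilon$.
- Suppose $\sigma>\|u^*\|$. The vector $u^*/\sigma+W_1$ has mean of norm at most $1+B$. Since $\sigma$ and $\rho$ are bounded, the sample has norm at most $\rho/2$ with probability at least $c\rho^q$. Thus $c\rho^{q+2}\le C\rho\epsilon$, and $r_{t+1}^*\le\rho^2\le C\epsilon^{2/(q+1)}$.

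Since $2/(q+1)\le1$, both cases give the theorem. ∎

### D.3 Proof of Theorem 3 (Margin)

Take a quiet $t$. For large $T$, the right side of (7) is at most $3\xi/2$. Hence some $n\in\{t+1,t+2,t+3\}$ satisfies $g(x_{n+1})\le g_n^*+\xi/2$. We also have $S_n(x_{n+1})\le\epsilon$. Lemma 3 and (3) give

$$
\max_x\mathrm{EI}_n(x)\le\mathbb E\big[(CR^m\epsilon-\xi/2)_+\big]
\le C\epsilon\,\mathbb E\big[R^m\mathbf 1\{R>c\log T\}\big]\le Ce^{-c(\log T)^2}.
$$

By (6), $r_T^*\le\xi+Ce^{-c(\log T)^2}$, which is at most $2\xi$ for large $T$. ∎

## E Proofs of the Lower Bounds

We write $[z]_1$ for the first coordinate of $z$, and $\mathbf e$ for the first unit vector in whichever dimension is required. Runs on different networks are coupled by using the same internal randomness. Two runs then coincide as long as the networks give the same observations at the queried points.

### E.1 Proof of Theorem 4 (Calibration)

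Let $P=\{x\in\mathcal X:[x]_1\ge1/2\}$. Reflecting the construction if necessary, we may assume that $x_1\in P$ with probability at least $1/2$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1/2,\infty)$. For $0<\rho\le h$, define

$$
f_0(x)=\big(\rho+h\,\omega([x]_1)\big)\mathbf e,
$$

multiplied by a fixed smooth compactly supported cutoff that equals one on $\mathcal X$. Split $[0,1/4]$ into $2n_0$ equal intervals, with midpoints $\theta_l$ and half-length $\delta$. Let

$$
f_l(x)=f_0(x)-(\rho+h)\,\chi\big((x-\theta_l\mathbf e)/\delta\big)\,\mathbf e .
$$

Choose $h$ to be a small enough constant that all these maps have norm at most $B$. Note that $f_l(\theta_l\mathbf e)=0$.

Run EI-FN on $f_0$, and suppose that $x_1\in P$. Then $g_t^*=-\rho^p$ for all $t\ge1$. At every point with $[x]_1\le1/4$, (1) and (2) give

$$
\mathrm{EI}_t(x)\le C\rho^{p+q}. \tag{9}
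$$

By (K4), some $x\in P$ has $\sigma_t^{(1)}(x)=\epsilon_T$. Suppose $\epsilon_T\le\rho$. On the event $\|W_1+\mathbf e\|\le1/2$, the sampled residual at this point has norm at most $\rho-\epsilon_T/2$. Hence

$$
\max_x\mathrm{EI}_t(x)\ge c\rho^{p-1}\epsilon_T. \tag{10}
$$

Set $\rho=(c_1\epsilon_T)^{1/(q+1)}$, with $c_1$ small enough that the bound in (9) is strictly below that in (10). For large $T$, we have $\epsilon_T\le\rho\le h$, as required.

Only the initial queries can now have $[x]_1\le1/4$. At least half of the $2n_0$ open intervals therefore contain the first coordinate of no query. By averaging, there is an $l$ such that, with probability at least $1/4$, we have $x_1\in P$ and interval $l$ is missed. On that event, the runs on $f_0$ and $f_l$ coincide, and the regret on $f_l$ is $\rho^p$. Thus $\mathbb E[r_T^*]\ge\rho^p/4$. ∎

### E.2 Proof of Theorem 5 (Chains)

**The reference network.** Choose $j<m$ with $q_j=w$, and let $N=\binom{w+2}2$. Fix the following objects, independently of $T$:

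- points $u_1,\dots,u_N\in[1,2]^w$ at which interpolation by polynomials of degree at most two is uniquely solvable;
- disjoint closed intervals $J_0,\dots,J_N\subset(0,1/2)$ of positive length, together with $J_{N+1}=[3/4,1]$;
- a smooth nonnegative partition of unity $\omega_0,\dots,\omega_{N+1}$ on $\mathbb R$ with $\omega_i=1$ on $J_i$, such that $\omega_{N+1}$ is zero on $(-\infty,1/2]$ and one on $[3/4,\infty)$;
- a smooth non-decreasing function $\vartheta$ with $\vartheta(\theta)=\theta$ for $\theta\le1/2$ and $\vartheta(\theta)=1$ for $\theta\ge3/4$.

Let $0<h\le1/4$ and $0<\rho\le h/4$ be parameters to be chosen at the end. All constants below are independent of them. Put $\lambda=1-\rho^2/2$ and $r=\lambda^2\rho^2/2\in[\rho^2/4,\rho^2/2]$. Define $\gamma:\mathbb R\to\mathbb R^w$ and $\psi:\mathbb R^w\to\mathbb R$ by

$$
\gamma(\theta)=\omega_0(\theta)h\mathbf e+\sum_{i=1}^N\omega_i(\theta)\rho u_i+\omega_{N+1}(\theta)\lambda\theta\mathbf e,
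\qquad\psi(u)=[u]_1^3-\|u\|^2 .
$$

The layers are as follows:

- If $j=1$, then $f^{(1)}(x)=\gamma(\vartheta([x]_1))$.
- If $j>1$, then $f^{(1)}(x)=\vartheta([x]_1)\mathbf e$ and $f^{(j)}(z)=\gamma([z]_1)$.
- In both cases, $f^{(j+1)}(u)=\psi(u)\mathbf e$, and every remaining layer is $z\mapsto[z]_1\mathbf e$.

Multiply each layer by a fixed smooth compactly supported cutoff that equals one on the ball of radius $10+\sqrt d+\sqrt w$ about zero. We only use the formulas above inside these balls. The RKHS norms are then bounded uniformly in $\rho$ and $h$.

We may assume that these norms are at most $B/2$. To justify this, set $a_0=1$ and replace each layer by $a_vf^{(v)}(\cdot/a_{v-1})$, choosing the positive constants $a_1,\dots,a_m$ successively small. A run on the rescaled chain is a run on the original chain with kernels $a_v^{-2}k_v(a_{v-1}\cdot,a_{v-1}\cdot)$, which are again Matérn. The corresponding RKHS norms are equal, and the regret changes only by the factor $a_m$.

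The objective is $g_0(x)=\psi(\gamma(\vartheta([x]_1)))$. For $\theta\in[0,1]$, we have $[\gamma(\theta)]_1\in[\rho,\lambda]$. Also $\psi(u)\le-[u]_1^2(1-[u]_1)$, and the minimum of $a^2(1-a)$ over $[\rho,\lambda]$ is $r$. Therefore $g_0\le-r$ on $\mathcal X$, with equality on the plateau

$$
P=\{x\in\mathcal X:[x]_1\ge3/4\}.
$$

Steps 1–4 concern an arbitrary run on this reference network.

**Step 1: The intervals $J_1,\dots,J_{N+1}$ are visited in constant time.** Let $x^\circ=\theta\mathbf e$, where $\theta$ is the midpoint of one such $J_i$, and let $\delta_0$ be its half-length. Add

$$
\chi\big((x-x^\circ)/\delta_0\big)\big(2\mathbf e-f^{(1)}(x^\circ)\big)
$$

to the first layer. This changes observations only when $[x]_1\in J_i$, and the new norms are bounded by a constant $B'$. The new objective at $x^\circ$ is $\psi(2\mathbf e)$ or $\psi(2\lambda\mathbf e)$, both of which exceed one.

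By Theorem 1 with norm bound $B'$, there is a constant $T_0\ge n_0$ such that every run on the modified network has regret below one at time $T_0$. A reference run that missed $J_i$ for $T_0$ rounds would be a run on the modified network with regret above one. Hence each of these intervals contains the first coordinate of a query by time $T_0$. In particular, $g_t^*=-r$ for $t\ge T_0$.

**Step 2: The plateau retains large EI.** Let $T_0\le t<T$. By (K4), choose $x\in P$ with $\sigma_t^{(1)}(x)=\epsilon_T$. The first layer is constant on $P$, so the true inputs of all later layers have already been observed. Thus $S_t(x)=\epsilon_T$.

Let $\Gamma(\eta)$ be the output at $x$ when $\eta_v$ is added to the output of each layer $v$, and let $n_v=\nabla_{\eta_v}\Gamma(0)$. The first coordinate of $n_1$ is $3\lambda^2-2\lambda$ if $j=1$, and $\lambda(3\lambda^2-2\lambda)$ otherwise. Hence $\|n_1\|\ge1/2$.

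Conditioning successively, with probability at least $c$ we have $\|W_v\|\le2$ and $\langle n_v,W_v\rangle\ge\|n_v\|$ for every $v$. On this event, Lemma 3 and (K2) give $\hat\sigma_v\le C\epsilon_T$. Since $\Gamma\in\mathcal C^2$, (1) implies

$$
\hat g_t(x)\ge-r+\epsilon_T/2-C\epsilon_T^2.
$$

For large $T$, we conclude that

$$
\max_x\mathrm{EI}_t(x)\ge c\,\epsilon_T. \tag{11}
$$

**Step 3: The later layers are known to second order.** Let $\beta=\min\{\nu,3\}>2$. For $v>j$, let $\zeta_v(u)$ be the true input of layer $v$ when layer $j$ outputs $u$. We claim that, for $t\ge T_0$,

$$
\sigma_t^{(v)}(\zeta_v(u))\le C(\|u\|+\rho)^\beta. \tag{12}
$$

The left side is the norm of $F(u)=(I-\Pi_t)\Phi_v(\zeta_v(u))$, where $\Pi_t$ is the projection for layer $v$. The map $F$ lies in $\mathcal C^\beta$ with uniform bounds. By Step 1, it vanishes at $\rho u_1,\dots,\rho u_N$.

Let $Q$ be the quadratic Taylor polynomial of $F$ at zero. Then $\|F(u)-Q(u)\|\le C\|u\|^\beta$, and in particular $\|Q(\rho u_i)\|\le C\rho^\beta$. With $\ell_i$ denoting the Lagrange polynomials for $u_1,\dots,u_N$,

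$$
\|Q(u)\|=\Big\|\sum_{i=1}^N\ell_i(u/\rho)\,Q(\rho u_i)\Big\|\le C\rho^{\beta-2}(\rho+\|u\|)^2.
$$

This proves (12).

**Step 4: EI is small in a region that can hide the optimum.** Let $J'$ be the middle third of $J_0$. Put

$$
\Lambda=\log T,\qquad h_0=\Lambda^{-m-(m+1)/(\beta-2)},
$$

and assume $h\le h_0$. We show that, for large $T$, if $t\ge T_0$, $[x]_1\in J'$ and $S_t(x)\le h_0$, then

$$
\mathrm{EI}_t(x)\le C\rho^2(\rho/h)^w+Ce^{-c\Lambda^2}. \tag{13}
$$

Since $g_0(x)\le g_t^*$, Lemma 3 and (3) bound the contribution of the event $\{R>\Lambda\}$ by the second term.

Suppose now that $R\le\Lambda$, and write $\hat u=\hat y^{(j)}$. The true output of layer $j$ is $h\mathbf e$, so Lemma 3 gives $\|\hat u\|+\rho\le C\Lambda^mh_0=o(1)$. It follows that

$$
\begin{aligned}
\hat g_t(x)+r&\le\psi(\hat u)+C\Lambda^m(\|\hat u\|+\rho)^\beta+r\\
&\le-\tfrac12\|\hat u\|^2+\tfrac18(\|\hat u\|+\rho)^2+\tfrac12\rho^2\\
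&\le\rho^2-\tfrac14\|\hat u\|^2,
\end{aligned}
$$

where:

- the first line applies Lemma 3 to layers $j+1,\dots,m$ with input $\hat u$, and then uses (12);
- the second line uses $\|\hat u\|\le1/2$ and $\Lambda^m(\Lambda^mh_0)^{\beta-2}=1/\Lambda$;
- the third line uses $(a+b)^2\le2a^2+2b^2$.

On $\{R\le\Lambda\}$, the sampled improvement is thus at most $\rho^2\mathbf 1\{\|\hat u\|\le2\rho\}$.

To bound the probability of this event when $j>1$, condition on $Z_1,\dots,Z_{j-1}$ with $R_{j-1}\le\Lambda$. By Lemma 3, the sampled input $\hat z^{(j)}$ is within $o(1)$ of its true value, so its first coordinate lies in $J_0$. When $j=1$, this holds without conditioning. In either case, (1) reads $\hat u=h\mathbf e+\hat\sigma_jW_j$. By (2), the conditional probability of $\|\hat u\|\le2\rho$ is at most $C(\rho/h)^w$. This proves (13).

**Step 5: Hiding the optimum.** By Lemma 4, at most $C_2h_0^{-d/\nu}$ rounds have $S_t(x_{t+1})>h_0$, for some constant $C_2$. Let

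$$
M=2\big\lceil T_0+C_2h_0^{-d/\nu}\big\rceil.
$$

Split $J'$ into $M$ equal intervals, with midpoints $\theta_l$ and half-length $\delta$. For small constants $c_2,c_3$, set

$$
h=\min\{h_0,c_2\delta^\nu\},\qquad\rho=(c_3h^w\epsilon_T)^{1/(w+2)}.
$$

Since $1/h$ is at most polylogarithmic in $T$, the conditions $\rho\le h/4$ and $h\le1/4$ hold for large $T$.

For small $c_3$ and large $T$, the bound in (13) is strictly below that in (11). After time $T_0$, a query with first coordinate in $J'$ must therefore have $S_t(x_{t+1})>h_0$. Every reference run thus misses at least half of the $M$ open intervals. By averaging, some interval $l$ is missed with probability at least $1/2$.

For this $l$, subtract

$$
h\,\chi\big((z-\theta_l\mathbf e)/\delta\big)\,\mathbf e
$$

from layer $j$. By (K3), the resulting layer has norm at most $B$ when $c_2$ is small. Observations change only at points whose first coordinate lies in interval $l$. At $x=\theta_l\mathbf e$, layer $j$ now outputs zero, so the new objective equals $\psi(0)=0$.

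With probability at least $1/2$, the run on this network coincides with the reference run and has incumbent $-r$. Hence

$$
\mathbb E[r_T^*]\ge\frac r2\ge\frac{\rho^2}8\ge c\,T^{-\frac\nu d\cdot\frac2{w+2}}(\log T)^{-C}.\qquad∎
$$
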